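# A sharp codimension threshold for the bilinearity rank of completely positive cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C$ be a closed cone, not necessarily convex, that spans $\mathbb R^n$. The matrices $uu^T$, $u\in C$, generate a convex cone $K_C$, which we regard as a proper cone in its linear span. Gowda and Tao showed that $K_C$ and $C$ have the same bilinearity rank when $C$ is proper. We determine how thin $C$ can be before $K_C$ acquires additional bilinear relations. Suppose that $n\ge4$ and that every irreducible component of the Zariski closure of $C$ has codimension at most $c$. If $c<2\sqrt{n+1}-3$, then every Lyapunov-like transformation on $K_C$ comes from linear symmetries of $C\cup-C$. For every other $c$, there is such a cone whose symmetry group is one-dimensional, while $K_C$ has bilinearity rank $n+1$. We also find the exact thresholds for irreducible Zariski closures, for automorphisms, and for a Schur-type result. The main tool is a sharp linear normality theorem for reduced complex projective varieties with arbitrary singularities.

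## 1 Introduction

Let $K$ be a proper cone, with dual $K^*$, in a finite dimensional real Hilbert space. A linear transformation $L$ is *Lyapunov-like* on $K$ if

$$x\in K,\ y\in K^*,\ \langle x,y\rangle=0\ \Rightarrow\ \langle L(x),y\rangle=0.$$

These transformations form a space $LL(K)$. Its dimension $\beta(K)$ is the *bilinearity rank* of Rudolf et al. [10], which counts the independent bilinear equations implied by complementary slackness. Using [11], Gowda and Tao [6] identified $LL(K)$ with the Lie algebra of the automorphism group of $K$.

For a closed cone $C$ spanning $\mathbb R^n$, consider the completely positive cone and its span,

$$K_C:=\Big\{\sum uu^T:u\in C\Big\},\qquad H_C:=Span(K_C)\subseteq\mathcal S^n.$$

Such cones convexify quadratic problems over $C$. Constraints such as complementarity or sparsity produce cones $C$ that are nonconvex and have no interior. We always compute $\beta(K_C)$ in $H_C$, where $K_C$ is proper.

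Let $\alpha(C)$ be the dimension of the group of invertible matrices that map $C\cup-C$ onto itself. These matrices act on $K_C$ by congruence, and $\beta(K_C)\ge\alpha(C)$. We ask when

$$\beta(K_C)=\alpha(C).\tag{1}$$

The closest earlier results are the following.

(a) If $C$ is a proper cone, then $\alpha(C)=\beta(C)$ and (1) holds, see Section 5 of [6]. This rests on work of Gowda, Sznajder, and Tao [5], which also treats nonconvex cones with interior.

(b) Hildebrand [8] showed that linearly isomorphic spectrahedral cones generated by rank one matrices are congruent. In our notation, these are the cones satisfying $K_C=H_C\cap\mathcal S^n_+$. We make no assumption of this kind.

(c) By a theorem of Zak [12], a smooth irreducible nondegenerate variety of codimension $c$ in $\mathbb P^{n-1}$ is linearly normal if $n\ge3c$. The extensions to singular varieties known to us restrict the singular locus or impose a regularity condition, see [1], [12]. We need a result without such restrictions, because the Zariski closure of $C$ can be reducible and very singular.

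Write $\operatorname{codim}C$ for the largest codimension of an irreducible component of the Zariski closure of $C$ in $\mathbb C^n$. With $s$ running over integers, put

$$N(c):=\max_{s\ge3}s(c+3-s),\qquad M(c):=\max\Big\{3c,\ \max_{s\ge3}s(c+6-2s)-1\Big\}.$$

Thus $N(c)=\lfloor(c+3)^2/4\rfloor$ for $c\ge2$, and $M(c)=\lfloor(c+6)^2/8\rfloor-1$ for $c\ge9$. For $n\ge4$, the inequality $n\ge N(c)$ is equivalent to $c<2\sqrt{n+1}-3$.

For cones with $\operatorname{codim}C\le c$, we prove the following.

- Equality (1) holds if $n\ge N(c)$. When the Zariski closure of $C$ is irreducible, $n\ge M(c)$ suffices.
- Both bounds are sharp for every $c\ge2$. Below the first, one can have $\alpha(C)=1$ and $\beta(K_C)=n+1$.
- Even if $K_C$ is required to have interior in $\mathcal S^n$, equality can fail whenever $2\le c<n<\lfloor(c+5)^2/8\rfloor$.
- For $c\ge1$, all automorphisms of $K_C$ are congruences if $n\ge\max\{N(c),3c+1\}$, and the Schur-type theorem of [6] holds on $K_C$ if $n>2c$. These bounds are sharp as well.

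Section and theorem numbers of [6] refer to its 2011 report version.

## 2 Some preliminaries

We write $e_1,e_2,\dots$ for the coordinate vectors, and $L_A(S):=AS+SA^T$. The letter $C$ always denotes a closed cone that spans $\mathbb R^n$.

The cone $K_C$ is generated by a compact set of positive semidefinite matrices of trace one, so it is closed and pointed. Its extreme vectors are its rank one elements, namely the matrices $uu^T$ with $0\ne u\in C$. Let

$$\mathfrak g(C):=\{A\in\mathbb R^{n\times n}:e^{tA}(C\cup-C)=C\cup-C\ \text{ for all }t\in\mathbb R\},$$

so that $\alpha(C)=\dim\mathfrak g(C)$. If the convex hull of $C$ is proper, then a path $e^{tA}u$ with $A\in\mathfrak g(C)$ and $u\neq 0$ cannot pass from $C$ to $-C$. In that case

$$\mathfrak g(C)\subseteq LL(\operatorname{conv}C).\tag{2}$$

Call $L\in LL(K_C)$ *induced* if it agrees on $H_C$ with $L_A$ for some real matrix $A$.

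**Lemma 1** *The map $A\mapsto L_A|_{H_C}$ is a linear bijection from $\mathfrak g(C)$ onto the induced transformations. Hence (1) holds exactly when every element of $LL(K_C)$ is induced.*

**Proof.** If $A\in\mathfrak g(C)$, then the congruences by $e^{tA}$ form a group of automorphisms of $K_C$ with generator $L_A$. Conversely, let $L=L_A|_{H_C}$ be Lyapunov-like and let $u\in C$. Then $vv^T=e^{tL}(uu^T)\in K_C$ for $v=e^{tA}u$, so $v\in C\cup-C$. As $t$ is arbitrary, $A\in\mathfrak g(C)$. Injectivity follows because $wu^T+uw^T=0$ and $u\ne0$ force $w=0$. □

An *algebraic cone* is an algebraic subset of $\mathbb C^n$ that is closed under multiplication by scalars. The Zariski closure of $C$ is an algebraic cone, and each of its irreducible components contains a nonempty relatively open subset of $C$. So $\operatorname{codim}C\le c$ whenever $C$ is the closure of a union of submanifolds of dimension at least $n-c$. A finite union of closed convex cones of dimension at least $n-c$ is an example.

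We use the following standard form of **Liouville's theorem**: *a bounded continuous function on an irreducible affine variety is constant if it is holomorphic on a nonempty Zariski open subset.* Indeed, take a finite map from the variety onto some $\mathbb C^m$. The elementary symmetric functions of the values on a general fiber are bounded and holomorphic. They extend to $\mathbb C^m$ and are therefore constant. So the function takes finitely many values, and the variety is connected.

## 3 A linearity theorem for algebraic cones

Let $X\ne\{0\}$ be an algebraic cone. We call $f:X\to\mathbb C$ *admissible* if $f(\lambda x)=\lambda f(x)$ for all $\lambda\in\mathbb C$ and, near each nonzero point of $X$, $f$ is the restriction of a holomorphic function on an open subset of $\mathbb C^n$. Such a function is continuous on $X$. The projective variety $\mathbb P(X)$ is *linearly normal* when every admissible function is the restriction of a linear form.

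**Theorem 1** *Let $X\neq\{0\}$ be an algebraic cone in $\mathbb C^n$ whose irreducible components all have codimension at most $c$. Under either of the following conditions, every admissible function on $X$ is the restriction of a linear form.*

*(i) $n\ge N(c)$.*

*(ii) $X$ is irreducible, $X$ spans $\mathbb C^n$, and $n\ge M(c)$.*

Fix an admissible $f$, and let $X^\circ$ be the set of nonzero smooth points of $X$. For $x\in X^\circ$, the tangent space $T(x)$ contains $x$, and $df_x(x)=f(x)$. In $W:=(\mathbb C^n)^*\times\mathbb C$, define

$$E(x):=\{(\ell,\gamma):\ \ell=\gamma\,df_x\ \text{ on }T(x)\}.$$

Then $\dim W=n+1$ and $\dim E(x)\le c+1$.

Let $P=Y_1\times\dots\times Y_s$ be a product of irreducible components of $X$, with repetitions allowed. The tuples $(x_1,\dots,x_s)\in P$ with all $x_i\in X^\circ$ form a connected complex manifold. Call such a tuple *general* if, on this manifold, it minimizes $\dim\bigcap T(x_i)$ and $\dim\bigcap E(x_i)$ and maximizes $\dim\sum T(x_i)$. The other tuples in the manifold form a proper analytic subset. So the general tuples are open, dense, and of full measure.

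The key step is to show that the differentials of $f$ fit together when the tangent spaces share a line.

**Lemma 2** *Let $s\ge2$. Suppose that $\bigcap T(x_i)\ne\{0\}$ for the general tuples of $P$. Then, for each general tuple, there is a linear form $\ell$ with $(\ell,1)\in\bigcap E(x_i)$.*

**Proof of the Lemma.** For $x=(x_1,\dots,x_s)\in P$, put

$$\sigma(x):=\sum x_i,\qquad\varphi(x):=\sum f(x_i).$$

Cover the unit vectors of $X$ by finitely many open sets, on each of which $f$ has a holomorphic extension $g$ with $\|dg\|\le\kappa$. We first prove that

$$|\varphi(x)|\le\kappa\|\sigma(x)\|\qquad(x\in P).\tag{3}$$

By continuity, we may assume that $x$ is general. Choose nonzero numbers $\lambda_1,\dots,\lambda_s$ with sum zero, and set

$$\Lambda:=\{(\lambda_1z,\dots,\lambda_sz):z\in\mathbb C^n\}.$$

The differential of the map $P\to(\mathbb C^n)^s/\Lambda$ has kernel isomorphic to $\bigcap T(x_i)$. This kernel has constant positive dimension near $x$. By the constant rank theorem, the algebraic set $P\cap(x+\Lambda)$ has an irreducible component $Z$ of positive dimension through $x$. In particular, $Z$ is unbounded.

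Consider points $y^{(k)}=(x_i+\lambda_iz_k)_i$ of $Z$ with $\rho_k:=\|z_k\|\to\infty$. After passing to a subsequence, $\zeta_k:=z_k/\rho_k$ converges to a unit vector, which lies in $X$. Let $g$ be one of the chosen extensions near that vector. Homogeneity and Taylor's formula give

$$f(x_i+\lambda_iz_k)=\lambda_i\rho_k\,g\Big(\zeta_k+\frac{x_i}{\lambda_i\rho_k}\Big)=\lambda_i\rho_k\,g(\zeta_k)+dg_{\zeta_k}(x_i)+O(\rho_k^{-1}).$$

The leading terms cancel when we sum over $i$, so

$$\varphi(y^{(k)})=dg_{\zeta_k}(\sigma(x))+O(\rho_k^{-1}).$$

It follows that $\limsup|\varphi(y)|\le\kappa\|\sigma(x)\|$ as $y\to\infty$ in $Z$. Thus $\varphi$ is bounded on $Z$. It is holomorphic wherever all $y_i$ are nonzero, so Liouville's theorem makes it constant on $Z$. This proves (3).

Now fix a general $x$. Since $\sigma$ has constant rank near $x$, its fiber through $x$ is smooth at $x$, with tangent space

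$$\Big\{(v_1,\dots,v_s):v_i\in T(x_i),\ \sum v_i=0\Big\}.$$

By (3), $\varphi$ is bounded on this fiber. It is therefore constant on the irreducible component through $x$. Hence $\sum v_i=0$ implies $\sum df_{x_i}(v_i)=0$. The rule $\ell(\sum v_i):=\sum df_{x_i}(v_i)$ thus defines a linear form on $\sum T(x_i)$, and any extension to $\mathbb C^n$ has the required property. □

**Proof of the Theorem.** Suppose that $f$ is not the restriction of a linear form. Choose a countable set $\Omega\subseteq X^\circ$, dense in $X$, in which every finite tuple of distinct points is general. Independent random sequences on the components, drawn with positive densities, give such a set almost surely.

The affine spaces $\{\ell:(\ell,1)\in E(x)\}$, $x\in\Omega$, have no common point. Indeed, a common point would satisfy $\ell(x)=df_x(x)=f(x)$ on $\Omega$, and hence on $X$. By finite dimensionality, some finite subfamily has no common point. Take a minimal one, given by $x_1,\dots,x_s$, and write $T_i=T(x_i)$ and $E_i=E(x_i)$.

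Clearly $s\ge2$, and Lemma 2 gives $\bigcap T_i=\{0\}$. Linear forms on two subspaces with zero intersection always have a common extension, so in fact $s\ge3$.

By minimality, there are vectors $q_j=(\ell_j,1)$ with $q_j\in E_i$ for $i\ne j$ and $q_j\notin E_j$. These properties make $q_1,\dots,q_s$ linearly independent. The annihilators of the $T_i$ span $(\mathbb C^n)^*$, so $\sum E_i$ contains $(\mathbb C^n)^*\times\{0\}$. It also contains $q_1$. Therefore

$$W=E_1+\dots+E_s.\tag{4}$$

(i) Each $E_i$ contains $s-1$ of the $q_j$. Taking (4) modulo the span of all the $q_j$, we obtain

$$n+1\le s+s\big(c+1-(s-1)\big)=s(c+3-s).\tag{5}$$

Thus $n<N(c)$.

(ii) If $s=3$, then (5) gives $n<3c\le M(c)$. So let $s\ge4$. Denote by $\delta_k$ the dimension of $E(y_1)\cap\dots\cap E(y_k)$ for a general tuple in $X^k$. We claim that

$$\delta_k\ge2\ \Rightarrow\ \delta_{k+1}\le\delta_k-2.\tag{6}$$

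Since $X$ spans $\mathbb C^n$ and $f$ is not linear, the map $(\ell,\gamma)\mapsto\ell-\gamma f$ identifies $W$ with a space of functions on $X$. Under this identification, $E(y)$ consists of the functions whose differential vanishes on $T(y)$.

Take independent functions $g,h$ in $E(y_1)\cap\dots\cap E(y_k)$. As $X$ is irreducible and $g/h$ is not constant, $h\,dg-g\,dh\ne0$ at some $y\in X^\circ$. Because $dg_y(y)=g(y)$ and $dh_y(y)=h(y)$, the differentials $dg_y$ and $dh_y$ are independent. So $E(y)$ meets the span of $g,h$ only in zero. This proves (6).

For $j\ne k$, the space $\bigcap_{i\ne j,k}E_i$ contains $q_j$ and $q_k$. By (6), it contains a two-dimensional subspace $Q_{jk}$ with $Q_{jk}\cap E_k=\{0\}$. Put

$$G_j:=\mathbb Cq_j+\sum_{k\ne j}Q_{jk}.$$

For $k\ne j$, all summands other than $Q_{jk}$ lie in $E_k$. Hence the sum is direct, $\dim G_j=2s-1$, and $\dim(G_j\cap E_k)\ge2s-3$. Consequently, $W':=G_1+E_2+\dots+E_s$ satisfies

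$$\dim W'\le2s-1+(s-1)(c+4-2s).$$

Each summand of $G_2$ other than $Q_{21}$ lies in $E_1$, and also in $E_3$ or $E_4$. Thus $\dim(E_1\cap W')\ge2s-3$, and (4) yields

$$n+1\le2s-1+s(c+4-2s)=s(c+6-2s)-1.$$

Therefore $n<M(c)$. □

**Remark.** We have $N(c)=3c$ for $c\le4$, and $M(c)=3c$ for $c\le9$. So Zak's bound holds for all reduced varieties up to codimension four, and for all irreducible nondegenerate varieties up to codimension nine.

## 4 The bilinearity rank in small codimension

**Theorem 2** *Let $C$ be a closed cone spanning $\mathbb R^n$, with $\operatorname{codim}C\le c$. Suppose that $n\ge N(c)$, or that the Zariski closure of $C$ is irreducible and $n\ge M(c)$. Then*

$$LL(K_C)=\{L_A|_{H_C}:A\in\mathfrak g(C)\},\qquad\beta(K_C)=\alpha(C).$$

**Proof.** Let $X$ be the Zariski closure of $C$, and let $L\in LL(K_C)$. Suppose that $u\in C$, $y\in\mathbb R^n$, and $y^Tu=0$. The orthogonal projection of $yy^T$ onto $H_C$ belongs to $K_C^*$ and is orthogonal to $uu^T$. Hence

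$$y^TL(uu^T)y=0.$$

Extend $L$ linearly to $\mathcal S^n$, and then to complex symmetric matrices. Substituting $y=(a^Tu)b-(b^Tu)a$ gives a polynomial identity in $u,a,b$. It persists for $u\in X$ and $a,b\in\mathbb C^n$.

For $0\ne x\in X$, every $y$ with $y^Tx=0$ has the form $(a^Tx)b-(b^Tx)a$. So the quadratic form $y^TL(xx^T)y$ is divisible by $x^Ty$. This means that there is a unique $F(x)\in\mathbb C^n$ with

$$L(xx^T)=F(x)x^T+xF(x)^T.\tag{7}$$

Set $F(0)=0$. With $S=L(xx^T)$, on the set where $x_j\ne0$ we have

$$F_i(x)=\frac{S_{ij}}{x_j}-\frac{x_iS_{jj}}{2x_j^2}.$$

Thus each $F_i$ is admissible. By Theorem 1, $F(x)=Ax$ for some matrix $A$. This matrix is real, because $F$ is real on the spanning set $C$. By (7), $L$ is induced, and Lemma 1 finishes the proof. □

## 5 Cones with additional Lyapunov-like transformations

We now show that neither bound in Theorem 2 can be lowered when $c\ge2$.

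**Theorem 3** *Let $c\ge2$.*

*(i) If $c<n<N(c)$, there is a finite union $C$ of simplicial cones in $\mathbb R^n$, with proper convex hull, such that*

$$\operatorname{codim}C\le c,\qquad\alpha(C)=1,\qquad\beta(K_C)=n+1.$$

*(ii) If $c<n<\lfloor(c+5)^2/8\rfloor$, there is a cone as in (i) with $H_C=\mathcal S^n$.*

*(iii) If $c+2\le n<M(c)$, there is a closed cone $C$ spanning $\mathbb R^n$ whose Zariski closure is irreducible of codimension $c$, and for which $\beta(K_C)>\alpha(C)$.*

All of the examples come from a projection that destroys symmetries of the underlying cone but leaves the completely positive cone intact.

**Lemma 3** *Let $D$ be a closed cone spanning $\mathbb R^{n+1}$. Let $\pi$ be an $n\times(n+1)$ matrix with kernel $\mathbb Rp$, $p\neq0$. Assume that*

$$pw^T+wp^T\in H_D\ \Rightarrow\ w=0.\tag{8}$$

*Then $C:=\pi(D)$ is a closed cone spanning $\mathbb R^n$, and $S\mapsto\pi S\pi^T$ is an isomorphism of $K_D$ onto $K_C$. If moreover $Bp\notin\mathbb Rp$ for some $B\in\mathfrak g(D)$, then $\beta(K_C)>\alpha(C)$.*

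**Proof of the Lemma.** By (8), $D\cap\mathbb Rp=\{0\}$, so $\pi(D)$ is closed. The kernel of $S\mapsto\pi S\pi^T$ on $\mathcal S^{n+1}$ consists of the matrices $pw^T+wp^T$. Hence this map is injective on $H_D$, and it clearly sends $K_D$ onto $K_C$.

The isomorphism carries $L_B$ to some $L\in LL(K_C)$. If $L$ were induced by $A$, then $A\pi v=\pi Bv$ for all $v\in D$. This would give $A\pi=\pi B$, and so $\pi Bp=0$, contrary to the assumption. □

**Proof of the Theorem.** For (i) and (ii), take

$$\pi=[\,e_1,\dots,e_n,d\,],\qquad d=(1,\dots,1,-1)^T.$$

The kernel is spanned by $p=(1,\dots,1,-1,-1)^T$. The columns of $\pi$ generate the proper polyhedral cone of bilinearity rank one constructed in the proof of Theorem 2 of [6].

Let $\Gamma$ be a connected graph on $\{1,\dots,n+1\}$ that contains a triangle. Let $\mathcal F$ be a family of independent sets of $\Gamma$ that covers the vertices. Define

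$$D:=\bigcup_{V\in\mathcal F}\mathbb R^V_+,\qquad C:=\pi(D),$$

where $\mathbb R^V_+$ is the cone generated by the $e_i$ with $i\in V$.

Every matrix in $H_D$ vanishes at the positions given by the edges of $\Gamma$. So $pw^T+wp^T\in H_D$ implies $w_i/p_i=-w_j/p_j$ along every edge $ij$. The triangle and connectedness then force $w=0$. Thus (8) holds, and $\beta(K_C)=\beta(K_D)$.

The convex hull of $C$ is generated by the columns of $\pi$, so (2) gives $\alpha(C)=1$. The convex hull of $D$ is the orthant, whose Lyapunov-like matrices are diagonal. Since positive diagonal matrices preserve $D$, (2) gives $\alpha(D)=n+1$.

For $L\in LL(K_D)$, consider the map $F$ of (7), whose construction did not use any bound on the codimension. By Theorem 1 with $c=0$, it is linear on each coordinate subspace $\mathbb C^V$, $V\in\mathcal F$. Hence $F(x)=\sum x_iF(e_i)$ on $D$, and $L$ is induced. Therefore $\beta(K_C)=\beta(K_D)=n+1$.

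As $p$ has no zero entry, each $\pi(\mathbb R^V_+)$ is simplicial of codimension $n-|V|$. It remains to choose $\Gamma$ and $\mathcal F$. We start with a graph on $\{1,\dots,s\}$, split the remaining vertices into possibly empty sets $Z_1,\dots,Z_s$, and join every vertex of $Z_i$ to $i$. For an independent set $I\subseteq\{1,\dots,s\}$, the set

$$V_I:=I\cup\bigcup_{j\notin I}Z_j$$

is independent, and

$$n-|V_I|=s-1+\sum_{i\in I}(|Z_i|-1).\tag{9}$$

(i) Choose $s\ge3$ with $n+1\le s(c+3-s)$. Then $s\le c+2\le n+1$, and we can arrange that $|Z_i|\le c+2-s$ for all $i$. Use the complete graph on $\{1,\dots,s\}$, and let $\mathcal F$ consist of the $V_I$ with $|I|=1$. By (9), $\operatorname{codim}C\le c$.

(ii) Let $q$ be an integer nearest to $(c+5)/4$, and put $s=c+5-2q$. Then

$$q\ge2,\qquad 3\le s\le n,\qquad sq=\lfloor(c+5)^2/8\rfloor\ge n+1.$$

So we can arrange that $|Z_i|\le q-1$ for all $i$. On $\{1,\dots,s\}$, use a triangle with a path attached. Then $\Gamma$ has exactly $n+1$ edges. Let $\mathcal F$ consist of the $V_I$ with $I$ independent and $|I|\le2$. By (9),

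$$\operatorname{codim}C\le s-1+2(q-2)=c.$$

Any two nonadjacent vertices $a,b$ lie in $V_I$ for $I=\{a,b\}\cap\{1,\dots,s\}$. Hence $H_D$ consists of all symmetric matrices that vanish on the edges. This gives

$$\dim H_C=\dim H_D=\binom{n+2}2-(n+1)=\dim\mathcal S^n.$$

(iii) In each of the two cases below, $D$ is the closure of the image of a polynomial map. So the Zariski closure of $\pi(D)$ is irreducible. Once (8) is known, $\pi$ is injective on $D$ up to sign, and this Zariski closure has dimension $\dim D$.

To check (8), we use the following observation. If $pw^T+wp^T\in H_D$, then every quadratic form vanishing on $D$ has zero derivative at $p$ in the direction $w$.

*Case 1: $n+1=3c$.* Put $r=c-2$ and identify $\mathbb R^{n+1}$ with $\mathcal S^3\times(\mathbb R^3)^r$. Let $D$ be the closure of the set of points

$$(S,b_1,\dots,b_r)=(vv^T,\ v\times w_1,\dots,v\times w_r),\qquad v,w_j\in\mathbb R^3.$$

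It spans the space and has dimension $3+2r=n-c$.

Take $p=(I,0,\dots,0)$. The entries of the adjugate of $S$, and those of the vectors $Sb_j$, are quadratic forms vanishing on $D$. Their derivatives at $p$ in the direction $(S',b'_1,\dots,b'_r)$ are $(\operatorname{tr}S')I-S'$ and $b'_j$. These vanish only for the zero direction, so (8) holds.

The maps $(S,b_j)\mapsto(gSg^T,g^{-T}b_j)$ with $g=\operatorname{diag}(e^t,1,1)$ preserve $D$. Their generator does not preserve $\mathbb Rp$, so Lemma 3 applies.

*Case 2: $n+1\ne3c$.* There is an integer $k\ge3$ with $n+2\le k(c+6-2k)$; when $n+1<3c$, we can take $k=3$. Put $\nu=c+4-2k$. Then $\nu\ge-1$, and $\nu=-1$ would give $n+2\le(c+5)/2$, which contradicts $n\ge c+2$. So $\nu\ge0$, and

$$\nu\le n-2k+2\le k\nu.$$

Write $n-2k+2$ as a sum of $\nu$ integers between $1$ and $k$. Let $k_1,\dots,k_r$ be the summands that exceed $1$, and put $a=2k-2+\nu-r$. Then $a+\sum k_j=n$ and $a+r=c+2$.

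Let $D\subseteq\mathbb R^{n+1}$ be the closure of the set of points $(m,b_1,\dots,b_r)$ such that, for some real $\lambda$ and $\theta$,

$$m=(m_0,\dots,m_a)=\lambda(1,\theta,\dots,\theta^a),$$

and each $b_j(\xi)=\sum_lb_{jl}\xi^l$ is a real polynomial of degree less than $k_j$ that is divisible by $\xi-\theta$. This cone spans the space and has dimension $2+\sum(k_j-1)=n-c$.

Let $p$ be the coordinate vector of $m_{k-1}$. Suppose that $w=(m',b'_1,\dots,b'_r)$ satisfies $pw^T+wp^T\in H_D$. The forms

$$\sum_lb_{jl}m_{i+l},\qquad0\le i\le k-1,$$

vanish on $D$. Their derivatives at $p$ give $b'_j=0$ for all $j$.

Next let $0\le i\le a$. Since $2\le k-1\le a-2$, we can write $k-1+i=i'+i''$ with $i',i''\in\{0,\dots,a\}\setminus\{k-1\}$. The form $m_{k-1}m_i-m_{i'}m_{i''}$ vanishes on $D$, and its derivative at $p$ gives $m'_i=0$. Thus (8) holds.

Finally, the substitutions $\theta\mapsto\theta+t$ and $b_j(\xi)\mapsto b_j(\xi-t)$ define a linear group that preserves $D$. Its generator sends $p$ to $k$ times the coordinate vector of $m_k$. Lemma 3 applies again. □

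**Remarks.** The smallest case of (ii) in which $n=N(c)-1$ is $c=2$, $n=5$. It gives a proper cone in $\mathcal S^5$ of bilinearity rank six, built on a set whose only infinitesimal symmetries are the scalar matrices. The usual completely positive cone in $\mathcal S^5$ has bilinearity rank five.

Under the extra requirement $H_C=\mathcal S^n$, we do not determine the exact threshold. For $c\ge2$, the largest $n$ in which (1) can then fail lies between $\lfloor(c+5)^2/8\rfloor-1$ and $\lfloor(c+3)^2/4\rfloor-1$.

In every example, some map $F$ in (7) is not linear. So both bounds of Theorem 1 are also sharp for $c\ge2$.

The graphs in (i) are known from another extremal problem. They attain the lower bound of Costa et al. [2] on the largest minimal vertex cover, see Hà and Hibi [7]. For $c=2$, the examples in (iii) come from two classical varieties that are not linearly normal: the rational quartic curve in $\mathbb P^3$ and the projected Veronese surface in $\mathbb P^4$.

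## 6 Automorphisms and a Schur-type result

The matrix $uu^T$ determines $u$ only up to sign. To handle this sign for automorphisms far from the identity, we use two consequences of the Fulton–Hansen connectedness theorem [3], see also Sections 3.3 and 3.4 of [9]. Let $Y,Y'$ be irreducible closed subvarieties of $\mathbb P^m$, possibly singular.

- If $\dim Y+\dim Y'>m$, then $Y\cap Y'$ is connected.
- If $2\dim Y>m$, then every finite unramified covering of $Y$ is trivial.

**Theorem 4** *Let $1\le c<n$ and $n\ge3$.*

*(i) Suppose that $n\ge\max\{N(c),3c+1\}$. Let $C,C'$ be closed cones spanning $\mathbb R^n$, with $\operatorname{codim}C\le c$. Then every linear bijection $\Phi:H_C\to H_{C'}$ with $\Phi(K_C)=K_{C'}$ has the form $\Phi(S)=ASA^T$, where $A$ is invertible and $A(C\cup-C)=C'\cup-C'$.*

*(ii) If $n<\max\{N(c),3c+1\}$, then this conclusion fails for some $C=C'$ with $\operatorname{codim}C\le c$.*

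**Proof.** (i) Extend $\Phi$ linearly to complex symmetric matrices, and let $X$ be the Zariski closure of $C$. Since $\Phi$ preserves extreme vectors, $\Phi(xx^T)$ has rank at most one on $C$, and hence on $X$. For $0\ne x\in X$, it is nonzero, because $xx^T$ lies in the complexification of $H_C$. So $\Phi(xx^T)=ww^T$ for exactly two vectors $\pm w$. Modulo scalars, the pairs $(x,w)$ form an unramified double covering of $\mathbb P(X)$.

Let $Y_1,Y_2,\dots$ be the components of $\mathbb P(X)$. Since $n\ge3c+1>2c+1$, the covering has a section over each $Y_i$, every $Y_i\cap Y_j$ is connected, and every $Y_1\cap Y_i\cap Y_j$ is nonempty. Choose the section over $Y_i$ to agree on $Y_1\cap Y_i$ with a fixed section over $Y_1$. The sections over $Y_i$ and $Y_j$ then agree at one point of $Y_i\cap Y_j$, and so on all of it.

We obtain a continuous map $F$ on $X$, homogeneous of degree one, with $\Phi(xx^T)=F(x)F(x)^T$. Near a nonzero point it is given by

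$$F(x)=\Phi(xx^T)e_j\Big/\sqrt{\Phi(xx^T)_{jj}}$$

for a suitable index $j$ and branch of the square root. So the coordinates of $F$ are admissible, and $F(x)=Ax$ by Theorem 1. As $\Phi$ matches the extreme vectors of the two cones, $A(C\cup-C)=C'\cup-C'$. In particular, $A$ is real and invertible.

(ii) Since $N(c)\ge3c$, either $n<N(c)$ or $n=3c$.

If $n<N(c)$, then $c\ge2$, and we use the cone of Theorem 3(i). Congruence by $\operatorname{diag}(2,1,\dots,1)$ on $K_D$ gives an automorphism of $K_C$. Suppose that it is a congruence by $A$. Then $A\pi e_i=\mu_i\pi e_i$, with $|\mu_1|=2$ and $|\mu_i|=1$ for $i>1$. Applying $A$ to the relation $\sum p_i\pi e_i=0$ shows that all the $\mu_i$ are equal, which is impossible.

If $n=3c$, split the coordinates into three blocks of size $c$. Let $C$ consist of the vectors that vanish on at least one block. Then $H_C=\mathcal S^n$, and changing the signs of the $(1,2)$ and $(2,1)$ blocks is an automorphism of $K_C$. A matrix $A$ realizing it by congruence would be $\pm I$ on the span of blocks 1 and 3, and $\pm I$ on the span of blocks 2 and 3. Hence $A=\pm I$, which is a contradiction. □

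Theorem 4(iii) of [6] states that, for proper $C$, a Lyapunov-like transformation mapping $K_C$ into itself is a multiple of the identity. The same conclusion is now known on every irreducible proper cone [4]. For $K_C$, it survives in much larger codimension than (1) does.

**Theorem 5** *Let $C$ be a closed cone spanning $\mathbb R^n$, with $\operatorname{codim}C\le c$ and $n>2c$. If $L\in LL(K_C)$ and $L(K_C)\subseteq K_C$, then $L$ is a multiple of the identity. For $2\le n\le2c$, this fails for some $C$ with $\operatorname{codim}C\le c$.*

**Proof.** The first step is the argument of [6]. For $u\in C$, the matrix $L(uu^T)$ is positive semidefinite and its quadratic form vanishes on $u^\perp$. So it is a multiple of $uu^T$.

Thus $C$ is covered by the algebraic sets $\{x:L(xx^T)=\mu xx^T\}$, where $\mu$ runs over the finitely many eigenvalues of $L$. Each component of the Zariski closure of $C$ lies in one of these sets. Any two components meet in dimension at least $n-2c>0$, so they have the same $\mu$. Hence $L=\mu I$.

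For $2\le n\le2c$, take

$$C=\big(\mathbb R_+^{\lceil n/2\rceil}\times\{0\}\big)\cup\big(\{0\}\times\mathbb R_+^{\lfloor n/2\rfloor}\big).$$

Then $K_C$ is a direct sum of two nonzero cones. The projection onto either summand is Lyapunov-like, maps $K_C$ into itself, and is not a multiple of the identity. □

## References

[1] L. Chiantini and C. Ciliberto, On the dimension of secant varieties, J. Eur. Math. Soc., 12 (2010) 1267–1291.

[2] V. Costa, E. Haeusler, E.S. Laber, and L. Nogueira, A note on the size of minimal covers, Inform. Process. Lett., 102 (2007) 124–126.

[3] W. Fulton and J. Hansen, A connectedness theorem for projective varieties, with applications to intersections and singularities of mappings, Ann. of Math., 110 (1979) 159–166.

[4] M.S. Gowda, Y.J. Song, and K.C. Sivakumar, Some characterizations of cone preserving Z-transformations, Ann. Oper. Res., published online 2017.

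[5] M.S. Gowda, R. Sznajder, and J. Tao, The automorphism group of a completely positive cone and its Lie algebra, Linear Algebra Appl., 438 (2013) 3862–3871.

[6] M.S. Gowda and J. Tao, On the bilinearity rank of a proper cone and Lyapunov-like transformations, Report trGOW11-05, University of Maryland, Baltimore County, 2011; Math. Program., 147 (2014) 155–170.

[7] H.T. Hà and T. Hibi, MAX MIN vertex cover and the size of Betti tables, arXiv:2002.02523.

[8] R. Hildebrand, Spectrahedral cones generated by rank 1 matrices, arXiv:1409.4781.

[9] R. Lazarsfeld, Positivity in Algebraic Geometry I, Springer, Berlin, 2004.

[10] G. Rudolf, N. Noyan, D. Papp, and F. Alizadeh, Bilinear optimality constraints for the cone of positive polynomials, Math. Program., Series B, 129 (2011) 5–31.

[11] H. Schneider and M. Vidyasagar, Cross-positive matrices, SIAM J. Numer. Anal., 7 (1970) 508–519.

[12] F.L. Zak, Tangents and Secants of Algebraic Varieties, Translations of Mathematical Monographs 127, American Mathematical Society, Providence, 1993.
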